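# No prescribed averaging scheme approximates the fixed points of all uniformly Lipschitzian mappings in infinite-dimensional Hilbert space

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider all iteration schemes built from a starting point by applying a mapping and taking convex combinations with coefficients fixed in advance. For every such scheme and every $k>1$, we construct a uniformly $k$-Lipschitzian, uniformly asymptotically regular self-mapping of the unit ball of an infinite-dimensional Hilbert space with a unique fixed point, to which the scheme does not converge even weakly. Strong convergence fails for a mapping that is, in addition, asymptotically nonexpansive in the intermediate sense. For that class, therefore, no choice of scheme removes the need for a rate hypothesis. Noncompactness is essential: for each $k<\pi/2$, one explicit scheme converges strongly for all uniformly $k$-Lipschitzian self-mappings of bounded closed convex sets that have relatively compact orbits.

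**Keywords:** Fixed points, Uniformly Lipschitzian mapping, Asymptotically nonexpansive mapping, Iteration scheme

**Mathematics Subject Classification 2020:** 47H09, 47H10, 47J26.

## Introduction

In what follows, $H$ is an infinite-dimensional real Hilbert space, $B$ is its closed unit ball, and $C$ is a nonempty closed convex set. Suppose that $T:C\to C$ satisfies

$$\|T^nx-T^ny\|\le k_n\|x-y\|,\qquad x,y\in C,\ n\ge1. \tag{1}$$

Then $T$ is *asymptotically nonexpansive* [1] if one can take $k_n\to1$, and *uniformly $k$-Lipschitzian* [2] if one can take $k_n=k$. A continuous mapping is *asymptotically nonexpansive in the intermediate sense* [3] if there are nonnegative numbers $c_n\to0$ with

$$\|T^nx-T^ny\|\le\|x-y\|+c_n,\qquad x,y\in C,\ n\ge1. \tag{2}$$

A mapping is *asymptotically regular* if $\|T^{n+1}x-T^nx\|\to0$ for each $x\in C$, and *uniformly asymptotically regular* if this convergence is uniform on $C$.

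For bounded $C$, Lifshitz [4] proved that a uniformly $k$-Lipschitzian mapping has a fixed point when $k<\sqrt2$. Ma [5] recently extended this to $k<\pi/2$ (see also [6]), which is sharp by an example of Baillon [7].

Convergence theorems usually assume much more. Following Takahashi and Takahashi [8], Osward, Kumar and Sangago [9] studied the iteration

$$z_n=T_{\lambda_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)T^nz_n. \tag{3}$$

Here $f$ is a contraction, $A$ is $\alpha$-inverse strongly monotone, and $T_\lambda$ is the resolvent of a monotone bifunction $\Theta$ satisfying conditions (A1)–(A4) of [9]. They state the following result, which we quote only as motivation.

**Theorem 1** [9] *Let $T$ be asymptotically nonexpansive and asymptotically regular, and suppose that some fixed point of $T$ solves the generalized equilibrium problem for $\Theta$ and $A$. Assume that*

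1. *$\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
2. *$0<a\le\lambda_n\le b<2\alpha$ and $\lambda_{n+1}-\lambda_n\to0$;*
3. *$(k_n-1)/\alpha_n\to0$.*

*Then (3) converges strongly to a common solution of the two problems.*

Conditions that tie the parameters to $\{k_n\}$ already occur in the work of Schu [10] and of Shimizu and Takahashi [11]. By contrast, one Halpern iteration converges strongly for every nonexpansive mapping with a fixed point [12]. On bounded sets, Cesàro means converge weakly for Lipschitzian mappings satisfying (2), whatever the rate of $\{c_n\}$ [13].

This raises two questions. Can a better scheme converge strongly without a rate hypothesis? Can any scheme reach the uniformly Lipschitzian mappings, whose fixed points are known to exist? We make the word "scheme" precise as follows.

**Definition 1** *Expressions are formed from a symbol $\mathbf u$ by finitely many uses of the rules*

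$$e\mapsto\mathbf Te,\qquad (e,e')\mapsto(1-t)e+te'\quad(0\le t\le1).$$

*Substituting $T:C\to C$ for $\mathbf T$ and $u\in C$ for $\mathbf u$ gives a point $e(T,u)\in C$. A prescribed averaging scheme, or simply a scheme, is any sequence $\{e_n\}$ of expressions.*

This includes the Picard, Mann, Ishikawa and Halpern iterations, their multistep versions, their versions with powers of $T$, ergodic means, and all compositions of these. There is no bound on memory or on the cost of a step. The coefficients may depend on the class of mappings under study, but not on the individual mapping.

We show that the second question has a negative answer for every $k>1$. The first has a negative answer for the class (2), even among uniformly $k$-Lipschitzian mappings. We then give a scheme that succeeds for $k<\pi/2$ on bounded sets when orbits are relatively compact.

The closest negative results known to us concern particular schemes. Genel and Lindenstrauss [14] showed that an averaged iteration of a nonexpansive mapping need not converge strongly. Chidume and Mutangadura [15] showed that Mann's iteration can fail for a Lipschitzian pseudocontraction. The obstructions of Neumann [16] concern computability of fixed points and of rates, for a class in which convergent schemes exist.

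## Preliminaries

**Definition 2** *A self-mapping of a nonempty bounded closed convex subset of a Hilbert space is $k$-admissible if it is uniformly $k$-Lipschitzian, is uniformly asymptotically regular, and has exactly one fixed point.*

**Remark 1** It suffices to construct counterexamples on any bounded closed convex set $C$ in a separable Hilbert space, with any starting point $u$. Indeed, an affine similarity embeds $C$ in $B$ and sends $u$ to $0$. If $P_C$ is the metric projection, the extension $TP_C:B\to B$ satisfies $(TP_C)^n=T^nP_C$. This preserves admissibility, property (2), the fixed point, and the values of all expressions.

Let $S$ be a self-mapping of a convex set $K$, fix $x\in K$, and write $y_e=e(S,x)$. The *flux* $J_e(\varphi)$ of a function $\varphi:K\to\mathbb R$ is defined by

$$J_{\mathbf u}(\varphi)=0,\qquad J_{\mathbf Te}(\varphi)=J_e(\varphi)+\varphi(y_e)-\varphi(Sy_e),\qquad J_{(1-t)e+te'}=(1-t)J_e+tJ_{e'}.$$

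**Lemma 1** *For each $e$ there are finitely many expressions $e^i$ and numbers $b_i\ge0$ such that, for all $\varphi$,*

$$J_e(\varphi)=\sum_i b_i\big(\varphi(y_{e^i})-\varphi(Sy_{e^i})\big).$$

*In particular, $J_e$ is linear, and $J_e(\varphi)\ge0$ if $\varphi\circ S\le\varphi$. If $\varphi$ is affine, then $J_e(\varphi)=\varphi(x)-\varphi(y_e)$.*

*Proof* Both formulas hold for $\mathbf u$ and are preserved by the two rules of Definition 1. □

Attach to each expression a finitely supported probability distribution $p_e$ on $\{0,1,2,\dots\}$. The distribution $p_{\mathbf u}$ is the unit mass at $0$, $p_{\mathbf Te}$ is $p_e$ shifted by one, and $p_{(1-t)e+te'}=(1-t)p_e+tp_{e'}$.

**Lemma 2** *If $S:\mathbb R_+^d\to\mathbb R_+^d$ preserves the coordinatewise order and has convex coordinate functions, then*

$$e(S,x)\le\sum_gp_e(g)S^gx.$$

*Proof* The inequality holds for $\mathbf u$ and passes to convex combinations. If it holds for $e$, then monotonicity and Jensen's inequality give

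$$S\,e(S,x)\le S\Big(\sum_gp_e(g)S^gx\Big)\le\sum_gp_e(g)S^{g+1}x.\qquad\square$$

**Definition 3** *Given finitely or infinitely many speeds $v_0,v_1,\ldots\in(0,\frac12]$, the associated chain is the mapping of the nonnegative cone of $\mathbb R^{G+1}$ (if the last speed is $v_G$) or of $\ell^2$ defined by*

$$(Sy)_0=\sqrt{1-v_0}\,y_0,\qquad (Sy)_i=\sqrt{(1-v_i)y_i^2+v_{i-1}y_{i-1}^2}\quad(i\ge1). \tag{4}$$

Unless another point is specified, a chain is started at $\delta=(1,0,0,\dots)$. Its nonexpansiveness, proved next, is the familiar contraction of the Hellinger distance by a Markov kernel.

**Lemma 3** *A chain is nonexpansive, positively homogeneous and order preserving. It has convex coordinate functions, and its only fixed point is $0$. Moreover,*

$$\|S^{n+1}y-S^ny\|^2\le\beta_n\|y\|^2,\qquad \beta_n=2^{-n}\binom n{\lfloor n/2\rfloor}\to0. \tag{5}$$

*For a finite chain, $\|y\|^2-\|Sy\|^2=v_Gy_G^2$, and $S^n\to0$ geometrically, uniformly on bounded sets.*

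*Proof* Each coordinate in (4) is the Euclidean norm of a linear function of $y$. This gives convexity and, omitting the last term for $i=0$,

$$|(Sy)_i-(Sz)_i|^2\le(1-v_i)|y_i-z_i|^2+v_{i-1}|y_{i-1}-z_{i-1}|^2.$$

Summation proves nonexpansiveness. Homogeneity, monotonicity and the norm identity follow directly from (4). The coordinates of a fixed point vanish one after another.

The vector $(y_i^2)$ evolves by a linear operator $P$. Since $v_i\le\frac12$, we have $P=\frac12(I+P')$ with $P'$ a contraction of $\ell^1$. The binomial expansion then gives $\|P^{n+1}-P^n\|_{\ell^1\to\ell^1}\le\beta_n$. Now (5) follows from $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. For a finite chain, $P$ is triangular with diagonal entries in $(0,1)$, so $P^n\to0$ geometrically. □

The next lemma records fluxes in additional, slowly damped coordinates. Let $S$ be the direct sum of at most countably many finite chains, acting on the nonnegative part $K$ of the unit ball of their $\ell^2$-sum, and let $x\in K$. Let $\varphi=(\varphi_m):K\to\ell^2$ be Lipschitzian, and assume that

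$$\text{each }\varphi_m\text{ depends on finitely many coordinates},\qquad\varphi_m(0)=0,\qquad\sum_m\sup_K|\varphi_m|<\infty. \tag{6}$$

Let $D$ be the diagonal operator on $\ell^2$ with entries $\theta_m\in(0,1)$, and put

$$T(y,s)=\big(Sy,\ Ds+D\varphi(y)-\varphi(Sy)\big),\qquad e(T,(x,0))=(y_e,s_e). \tag{7}$$

The $m$th coordinate $s_{e,m}$ does not involve $\varphi_i$ or $\theta_i$ for $i\ne m$. It is a polynomial in $\theta_m$, and comparison with the definition of the flux gives

$$s_{e,m}\to J_e(\varphi_m)\qquad\text{as }\theta_m\to1. \tag{8}$$

**Lemma 4** *Suppose that $\sup_e\|s_e\|<\infty$, where $e$ ranges over all expressions, and let $k>1$. Let $C$ be the closure of the set of all points $(y_e,s_e)$. For a suitable equivalent Hilbert norm, $T:C\to C$ is $k$-admissible, satisfies (2), and has fixed point $0$.*

*Proof* By Definition 1, the set of points $(y_e,s_e)$ is convex and invariant under $T$. Thus $C$ is bounded, closed, convex and invariant. Induction gives

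$$T^n(y,s)=(S^ny,D^ns)+(0,R_ny),\qquad R_n=D^n\varphi-\varphi\circ S^n.$$

Use the norm $(\Lambda^2\|y\|^2+\|s\|^2)^{1/2}$. The first summand is nonexpansive, and the second has Lipschitz constant at most $2\operatorname{Lip}(\varphi)/\Lambda$. Hence $T$ is uniformly $k$-Lipschitzian for large $\Lambda$.

By (6), Lemma 3 and dominated convergence,

$$\sup_K\|R_n\|\le\sum_m\Big(\theta_m^n\sup_K|\varphi_m|+\sup_K|\varphi_m\circ S^n|\Big)\to0.$$

This proves (2). Together with (5) and $\|D^{n+1}-D^n\|\le1/(n+1)$, it proves uniform asymptotic regularity. Finally, $T^nz\to0$ for every $z\in C$, so $0$ belongs to $C$ and is the only fixed point. □

The last lemma is needed only for the positive result. Its use of a curve that avoids a ball in an auxiliary Hilbert space is the idea behind Ma's theorem [5]. Fix $1\le k<\pi/2$, and choose $\lambda\in(0,\frac1{20})$ so small that

$$(1-4\lambda)\arccos\frac{6\lambda}{(1-4\lambda)^2}>k. \tag{9}$$

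Put $q=\sqrt{1-\lambda^2}$ and

$$M_N=\frac1N\sum_{i=0}^{N-1}T^i,\qquad W_N=(1-\lambda)I+\lambda M_N,\qquad d_N(z)^2=\inf_{y\in C}\frac1N\sum_{i=0}^{N-1}\|T^iy-z\|^2.$$

**Lemma 5** *Let $T:C\to C$ be uniformly $k$-Lipschitzian, with $\operatorname{diam}C\le\Delta$. If $z\in C$, $N\le L$ and $r>d_L(z)+\lambda^{-1}\Delta\sqrt{N/L}$, then*

$$\|W_Nz-z\|\le3\lambda r,\qquad d_N(W_Nz)\le qr.$$

*Proof* Put $\varepsilon=\Delta\sqrt{N/L}$. Choose $y\in C$ such that $d=(L^{-1}\sum_{l<L}\|T^ly-z\|^2)^{1/2}$ satisfies $d+\varepsilon/\lambda\le r$. Give $H^{N\times L}$ the averaged inner product, and identify $H$ with the constant arrays. The curve

$$\gamma(t)_{i,l}=T^i\big(z+t(T^ly-z)\big)-z,\qquad 0\le t\le1,\quad 0\le i<N,\quad 0\le l<L,$$

has length at most $kr$. Also $\|\gamma(1)\|^2\le d^2+\varepsilon^2\le r^2$. The vector $w=M_Nz-z$ is the mean of $\gamma(0)$, so $\|w\|\le(1+k)r\le3r$. This proves the first inequality.

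Since $\|M_LT^iy-M_Ly\|\le\Delta N/L$ for $i<N$, we have

$$\langle\gamma(0)-w,\gamma(1)\rangle=\frac1N\sum_{i<N}\langle T^iz-M_Nz,\ M_LT^iy-M_Ly\rangle\le\varepsilon^2\le\lambda r^2.$$

Suppose that $d_N(z+\lambda w)>qr$. Then $\|\gamma(t)-\lambda w\|>qr$ for all $t$. Expanding the square at $t=1$ gives $\langle w,\gamma(1)\rangle<5\lambda r^2$. Consequently,

$$\langle\gamma(0),\gamma(1)\rangle\le6\lambda r^2,\qquad\|\gamma(t)\|\ge(1-4\lambda)r\quad(0\le t\le1).$$

Radial projection onto the sphere of radius $(1-4\lambda)r$ does not lengthen $\gamma$. By (9), the projected curve has length greater than $kr$, a contradiction. □

## Main results

**Theorem 2** *Let $B$ be the closed unit ball of an infinite-dimensional real Hilbert space. Let $k>1$, and let $\{e_n\}$ be any prescribed averaging scheme.*

*(i) There is a $k$-admissible mapping $T:B\to B$, asymptotically nonexpansive in the intermediate sense, such that $e_n(T,0)$ does not converge strongly to its fixed point.*

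*(ii) There is a $k$-admissible mapping $T:B\to B$ such that $e_n(T,0)$ does not converge weakly to its fixed point.*

The idea is that a convergent scheme must produce a definite amount of flux on slow time scales. We add the fluxes of $N$ widely separated scales using one function whose Lipschitz constant is independent of $N$. The total flux then has order $N$, whereas the starting vector has norm only $\sqrt N$.

*Proof* Suppose that (i) is false. By Remark 1, the following holds.

**(H)** For every $k$-admissible mapping satisfying (2) in a separable Hilbert space, the scheme converges strongly to the fixed point from every starting point.

By Lemma 3, (H) applies to every chain, restricted to the nonnegative part of the unit ball. It also gives $s_{e_n}\to0$ in the setting of Lemma 4. We write $J_n=J_{e_n}$.

**Step 1.** *For $v\in(0,\frac12]$ and $\varepsilon>0$, there is a finite chain with first speed $v$, and all speeds at most $v$, such that*

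$$\limsup_nJ_n(\|\cdot\|^2)\le\varepsilon.$$

Suppose otherwise. We construct speeds $v_0=v,v_1,\dots$ and indices $n_0<n_1<\cdots$. Given $v_0,\dots,v_G$, put $E(y)=\sum_{i\le G}y_i^2$ and choose $n_G$ with $J_{n_G}(E)>\varepsilon$.

Append a coordinate $G+1$, temporarily with speed zero. This does not affect the earlier coordinates. On the nonnegative part of the unit ball,

$$2\big((Sy)_{G+1}-y_{G+1}\big)\ge(Sy)_{G+1}^2-y_{G+1}^2=E(y)-E(Sy).$$

Lemma 1 therefore gives

$$e_{n_G}(S,\delta)_{G+1}\ge\tfrac12J_{n_G}(E)>\varepsilon/2.$$

By continuity, the left side still exceeds $\varepsilon/2$ for some positive speed $v_{G+1}\le v$. Later coordinates do not affect it. The resulting infinite chain satisfies $\|e_{n_G}(S,\delta)\|>\varepsilon/2$ for all $G$, contrary to (H).

**Step 2.** Consider the chain with the single speed $v$. It is $Sy=\kappa y$ on $[0,1]$, where $\kappa=\sqrt{1-v}$. For $0<a\le1$, put

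$$h_a(y)=\min\{y,a\},\qquad\Phi_n(v,a)=J_n(h_a).$$

Both $h_a$ and $h_1-h_a$ are nondecreasing. Lemma 1 and (H) give

$$0\le\Phi_n(v,a)\le\Phi_n(v,1)=1-e_n(S,1)\to1.$$

Pass to a subsequence of the scheme so that $\Phi(v,a)=\lim_n\Phi_n(v,a)$ exists for all rational $v$ and $a$. This preserves (H) and Step 1. From now on, the arguments of $\Phi$ are rational. We claim that

$$\inf_a\Phi(v,a)=0\qquad\text{for every }v. \tag{10}$$

Suppose that $\Phi(v,a)>2b>0$ for all $a$. For fixed $n$, Lemma 1 shows that $\Phi_n(v,a)\to0$ as $a\to0$. We can thus choose $n_1<n_2<\cdots$ and $1=a_0>a_1>\cdots$ with

$$\Phi_{n_m}(v,a_{m-1})>2b,\qquad\Phi_{n_m}(v,a_m)<b.$$

The functions $\varphi_m=h_{a_{m-1}}-h_{a_m}$ satisfy (6), and

$$\sum_m|\varphi_m(y)-\varphi_m(z)|\le|y-z|,\qquad J_{n_m}(\varphi_m)>b.$$

Form the mapping (7) with $x=1$. By (8), we can choose $\theta_m\in(\kappa,1)$ with $s_{e_{n_m},m}>b$. Then

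$$\|D\varphi(y)-\varphi(\kappa y)\|_1\le2(1-\kappa)y.$$

Induction on $e$ gives $\|s_e\|_1+2y_e\le2$. Lemma 4 applies, but $s_{e_n}\not\to0$. This contradicts (H) and proves (10). Note also that $\Phi(v,a)$ is nondecreasing in $a$, by Lemma 1.

**Step 3.** *There is $b>0$ with the following property. For every $N\ge1$ and $\bar v>0$, there are finite chains $S_1,\dots,S_N$ with all speeds at most $\bar v$, and functions $\psi_j$ on the nonnegative parts of their unit balls, such that:*

*(a) $\liminf_nJ_n(\psi_j)>b$, where the flux is computed for $S_j$;*

*(b) if $v_0,\dots,v_G$ are the speeds of $S_j$, then*

$$|\psi_j(y)|\le\|y\|,\qquad|\psi_j(y)-\psi_j(S_jy)|\le\rho_j(y):=v_0y_0+v_Gy_G^2;$$

*(c) the function $\Psi(y^1,\dots,y^N)=\sum_j\psi_j(y^j)$ is $3$-Lipschitzian on*

$$Y=\{0\}\cup\big\{(e(S_1,\delta),\dots,e(S_N,\delta)):e\text{ an expression}\big\}.$$

*Case 1: for every $a$ there are arbitrarily small $v$ with $\Phi(v,a)>\frac12$.*

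Using (10), choose $\bar v\ge v^1>\dots>v^N$ and $1=a_0>\dots>a_N$ such that

$$\Phi(v^j,a_{j-1})>\tfrac12,\qquad\Phi(v^j,a_j)<\tfrac14.$$

Let $S_j$ have the single speed $v^j$, and put $\psi_j=h_{a_{j-1}}-h_{a_j}$. Then (a) holds with $b=\frac14$, and (b) follows from $1-\sqrt{1-v}\le v$.

The set $Y$ lies in the convex set $\{0\le y^1\le\dots\le y^N\le1\}$. At each point of this set, at most one $j$ satisfies $y^j\in(a_j,a_{j-1})$. Indeed, two such indices $i<j$ would give $y^i>a_i\ge a_{j-1}>y^j$. Along a segment in this set, apart from finitely many points, at most one summand of $\Psi$ therefore has nonzero derivative. Hence $\Psi$ is $1$-Lipschitzian there.

*Case 2: there is $a$ such that $\Phi(v,a)\le\frac12$ for all sufficiently small $v$.*

The function $y^2-2a(h_1(y)-h_a(y))$ is nondecreasing on $[0,1]$. By Lemma 1, any chain whose first speed is such a $v$ satisfies

$$\liminf_nJ_n(y_0^2)\ge2a\big(1-\Phi(v,a)\big)\ge a.$$

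Step 1 supplies a finite chain with this first speed and $\limsup_nJ_n(\|\cdot\|^2)\le a/3$. Let $Q$ delete the coordinate with index $0$, and put

$$\psi(y)=y_0^2-\|y\|^2=-\|Qy\|^2.$$

This function satisfies (a) with $b=a/2$. It satisfies (b) because $\psi(y)-\psi(Sy)=v_0y_0^2-v_Gy_G^2$.

We choose $N$ such chains successively. Put $l_0=1$. Let $S_j$ have a sufficiently small first speed $v^j\le\min\{\bar v,2^{-j}/l_{j-1}\}$. Then

$$\|QS_j^g\delta\|^2\le1-(1-v^j)^g\le2^{-j}\qquad(g\le l_{j-1}).$$

By Lemma 3, there is $l_j>l_{j-1}$ such that $\|QS_j^g\delta\|^2\le2^{-j}$ also for $g>l_j$. The intervals $(l_{j-1},l_j]$ are disjoint, and $\|QS_j^g\delta\|\le1$ always. Hence

$$\sum_j\|QS_j^g\delta\|^2\le2\qquad\text{for every }g.$$

Lemma 2, applied to the direct sum, now gives $\sum_j\|Qy^j\|^2\le2$ throughout $Y$. Thus $\Psi$ is $2\sqrt2$-Lipschitzian on $Y$, which proves (c).

**Step 4.** We construct a mapping (7) that contradicts (H). Its chains are chosen in successive groups. Put $L_0=1$, and suppose that $L_{m-1}$ has been chosen. The $m$th group is supplied by Step 3 with

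$$N=16^m,\qquad\bar v=\frac{2^{-m}}{3L_{m-1}}.$$

Start each chain of this group at $8^{-m}\delta$. The complete starting vector will satisfy $\|x\|^2=\sum_m4^{-m}<1$.

Extend $\Psi$ from $Y$ to the whole finite-dimensional space by McShane's formula

$$\widetilde\Psi(z)=\inf_{y\in Y}\big(\Psi(y)+3\|z-y\|\big).$$

Writing $y^{(m)}$ for the coordinates of the $m$th group, put

$$\varphi_m(y)=16^{-m}\,\widetilde\Psi\big(8^my^{(m)}\big).$$

This function vanishes at $0$ and has Lipschitz constant at most $3\cdot2^{-m}$. So $\varphi$ will be Lipschitzian and will satisfy (6).

By homogeneity, $z_e=8^my_e^{(m)}$ is the point $(e(S_j,\delta))_j$ of $Y$. Hence $J_e(\varphi_m)=N^{-1}\sum_jJ_e(\psi_j)$. By (a), there is $n_m\ge m$ with $J_{n_m}(\varphi_m)>b$. Using (8) and Lemma 3, choose $\theta_m$ so close to $1$ that

$$s_{e_{n_m},m}>b,\qquad(1-\theta_m)\sum_{g\ge0}\|S_j^g\delta\|\le\bar v\quad(1\le j\le N). \tag{11}$$

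It remains to bound $s_e$ for all expressions. Define

$$\rho(z)=\frac1N\sum_j\big(\rho_j(z^j)+(1-\theta_m)\|z^j\|\big),\qquad\sigma(g)=\rho\big((S_j^g\delta)_j\big).$$

The function $\rho$ is convex and order preserving on the nonnegative cone. By (7) and (b),

$$|s_{\mathbf Te,m}|\le\theta_m|s_{e,m}|+\rho(z_e).$$

Consider the mapping $(z,w)\mapsto((S_jz^j)_j,\ \theta_mw+\rho(z))$, started at $((\delta)_j,0)$. By induction, the last coordinate of the value of $e$ for this mapping is at least $|s_{e,m}|$. Lemma 2 gives

$$|s_{e,m}|\le\sum_gp_e(g)\,\omega_m(g),\qquad\omega_m(g)=\sum_{i<g}\theta_m^{\,g-1-i}\sigma(i). \tag{12}$$

For any finite chain,

$$\sum_gv_0(S^g\delta)_0=\frac{v_0}{1-\sqrt{1-v_0}}\le2,\qquad\sum_gv_G(S^g\delta)_G^2=1,$$

where the second sum telescopes by Lemma 3. Together with (11), this gives $\sum_g\sigma(g)\le4$. Also $\sigma(g)\le3\bar v$ for every $g$. Therefore

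$$\omega_m(g)\le\min\{4,\,3g\bar v\},\qquad\lim_{g\to\infty}\omega_m(g)=0.$$

In particular, $\omega_m(g)\le2^{-m}$ for $g\le L_{m-1}$. Choose $L_m>L_{m-1}$ so that the same bound holds for $g>L_m$. This completes the inductive construction.

The intervals $(L_{m-1},L_m]$ are disjoint, so $\sum_m\omega_m(g)\le5$ for every $g$. By (12), $\|s_e\|_1\le5$ for every expression. Lemma 4 and (H) give $s_{e_n}\to0$, contradicting (11). This proves (i).

To prove (ii), choose $k_0>1$ and $\eta>0$ with $k_0\sqrt{1+\eta^2}\le k$. Let $T$ be given by (i) for $k_0$, and let $p$ be its fixed point. On the bounded closed convex set

$$\widetilde C=\{(z,t)\in B\times\mathbb R:\ \eta\|z-p\|\le t\le2\eta\},$$

define $\widetilde T(z,t)=(Tz,\eta\|Tz-p\|)$. Since $\widetilde T^n(z,t)=(T^nz,\eta\|T^nz-p\|)$, this mapping is $k$-admissible, with fixed point $(p,0)$.

Started at $(0,\eta\|p\|)$, the scheme produces points $(e_n(T,0),t_n)\in\widetilde C$. Hence

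$$t_n\ge\eta\|e_n(T,0)-p\|\not\to0,$$

and weak convergence to $(p,0)$ fails. Since $H\oplus\mathbb R$ is isometric to $H$, the construction of Remark 1 transfers this example to $B$. □

We now turn to mappings with relatively compact orbits. Iterated invariant means were used by Ishihara and Takahashi [17] and by Wiśnicki [18] for $k<\sqrt2$. We use finite, relaxed means of decreasing lengths. With $\lambda$ as in (9), define for $n\ge2$

$$\begin{cases}N_j=n^{4(n+1-j)},&0\le j\le n,\\ z_0=u,\quad z_j=W_{N_j}z_{j-1},&1\le j\le n,\\ x_n=z_n.\end{cases} \tag{13}$$

This is a prescribed averaging scheme that depends only on $k$.

**Theorem 3** *Let $1\le k<\pi/2$, let $C$ be a nonempty bounded closed convex subset of a real Hilbert space, and let $T:C\to C$ be uniformly $k$-Lipschitzian. Suppose that every orbit of $T$ is relatively compact. Then, for every $u\in C$, the sequence (13) converges strongly to a fixed point of $T$.*

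*Proof* Put $\Delta=\operatorname{diam}C$ and $r_j=d_{N_j}(z_j)$. Then $r_0\le\Delta$, and Lemma 5 gives

$$r_j\le q\Big(r_{j-1}+\frac\Delta{\lambda n^2}\Big),\qquad\|z_j-z_{j-1}\|\le3\lambda\Big(r_{j-1}+\frac\Delta{\lambda n^2}\Big).$$

Thus, for a constant $\Gamma$ independent of $j$ and $n$,

$$r_j\le\Gamma(q^j+n^{-2}),\qquad\|x_n-z_j\|\le\Gamma(q^j+n^{-1}). \tag{14}$$

Averaging $\|Tz-z\|\le k\|z-T^iy\|+\|T^{i+1}y-z\|$ over $0\le i\le N-2$ gives $\|Tz-z\|\le2(k+1)d_N(z)$ for $N\ge2$. Hence $\|Tx_n-x_n\|\to0$.

Next, $M_Nz$ converges for each $z\in C$. To see this, let $X$ be the compact closure of the orbit of $z$. By the Arzelà–Ascoli theorem, the mappings $T^i|_X$ form a relatively compact subset of $C(X,H)$. They are an orbit of the linear contraction $g\mapsto g\circ T$. The Cesàro means of a relatively compact orbit of a linear contraction converge, by the mean ergodic theorem [19].

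It follows that $W_N$ converges pointwise to a mapping $W$. All $W_N$ are $k$-Lipschitzian, so $z_j\to W^ju$ as $n\to\infty$ for each fixed $j$. By (14), $\limsup_n\|x_n-W^ju\|\le\Gamma q^j$. Thus $\{x_n\}$ is a Cauchy sequence, and its limit is fixed by continuity. □

## Applications

We first show that, for the class (2), a rate is exactly the information a strongly convergent scheme needs. Part (i) below follows the classical argument of Browder [20] and Shimizu and Takahashi [11]. The new assertion is (ii).

**Theorem 4** *Let $k>1$, and consider the uniformly $k$-Lipschitzian self-mappings of $B$.*

*(i) For each given sequence $c_n\to0$, some scheme converges strongly to a fixed point, from every starting point, for all of these mappings that satisfy (2).*

*(ii) No single scheme does so for all sequences $c_n\to0$.*

*Proof* Part (ii) follows from Theorem 2(i).

For (i), put $c_0=0$ and $\bar c_n=n^{-1}\sum_{i<n}c_i$. Choose $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\bar c_n/\alpha_n^2\to0$. Choose $j_n$ with $(1-\alpha_n)^{j_n}\le\alpha_n^2$, and set

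$$G_nz=\alpha_nu+(1-\alpha_n)M_nz,\qquad x_n=G_n^{j_n}u.$$

Since $\|G_nz-G_nz'\|\le(1-\alpha_n)\|z-z'\|+\bar c_n$, we have

$$\|G_nx_n-x_n\|\le2\alpha_n^2+\bar c_n/\alpha_n=o(\alpha_n).$$

In particular, $M_nx_n-x_n\to0$. For a fixed point $p$, take the inner product of $G_nx_n-p$ with $x_n-p$ and divide by $\alpha_n$. This gives

$$\|x_n-p\|^2\le\langle u-p,x_n-p\rangle+o(1). \tag{15}$$

Let $w$ be a weak cluster point of $\{x_n\}$. Average $\|T^{i+m}x_n-T^mw\|^2\le\|T^ix_n-w\|^2+4c_m+c_m^2$ over $i<n$ to obtain

$$\|T^mw-w\|^2+2\langle M_nx_n-w,\ w-T^mw\rangle\le4c_m+c_m^2+4m/n.$$

Letting $n\to\infty$ along the subsequence, and then $m\to\infty$, gives $T^mw\to w$. Hence $Tw=w$. By (15), the subsequence converges strongly to $w$.

If $w'$ is another cluster point, (15) shows that $\|w-w'\|^2$ is at most each of $\langle u-w',w-w'\rangle$ and $\langle u-w,w'-w\rangle$. Adding the two bounds gives $w=w'$. □

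The next result identifies asymptotic nonexpansiveness as the exact limit of prescribed averaging under (1).

**Theorem 5** *Let $\{k_n\}\subset[1,\infty)$ be nonincreasing, and let $\mathcal L$ be the class of self-mappings of $B$ that satisfy (1) and have a fixed point. The following are equivalent:*

*(i) $k_n\to1$;*

*(ii) some scheme converges strongly to a fixed point for every $T\in\mathcal L$ and every starting point;*

*(iii) some scheme converges weakly to a fixed point for every $T\in\mathcal L$ and every starting point.*

*Proof* Theorem 4(i), with $c_n=2(k_n-1)$, shows that (i) implies (ii). Clearly (ii) implies (iii). If $k=\lim k_n>1$, then $\mathcal L$ contains all $k$-admissible self-mappings of $B$, and Theorem 2(ii) excludes (iii). □

Choosing the scheme at random does not help.

**Theorem 6** *Let $k>1$, and let $\{e_n\}$ be a random scheme whose distribution does not depend on the mapping. There are deterministic mappings with the properties in Theorem 2(i) and (ii) for which strong and weak convergence to the fixed point, respectively, fail with positive probability.*

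*Proof* An expression is specified by one of countably many shapes and a finite list of coefficients in $[0,1]$. For a fixed shape, $e(T,0)$ is Lipschitzian in the coefficients, uniformly over all $k$-Lipschitzian $T:B\to B$. Discarding a set of shapes of small probability and rounding the coefficients, we obtain a deterministic expression $e_n'$ with

$$\|e_n'(T,0)-\mathbb E\,e_n(T,0)\|\le1/n$$

for all such $T$. By dominated convergence, almost sure strong or weak convergence of $e_n(T,0)$ to the fixed point implies the same convergence of $e_n'(T,0)$. Now apply Theorem 2 to $\{e_n'\}$. □

**Remark 2** Take $C=B$, $\Theta=0$, $A=0$, $f=0$ and $x_1=0$ in (3). Then $z_n=x_n$, so (3) becomes a prescribed averaging scheme. Consequently, no choice of its parameters gives a convergence theorem for either class in Theorem 2. The same holds for every common-solution algorithm that reduces to a prescribed averaging scheme when its auxiliary data are trivial.

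**Remark 3** Theorem 2 does not cover negative coefficients, or coefficients computed from the values of $T$, as in hybrid projection methods. Part (i) concerns asymptotic nonexpansiveness in the intermediate sense. We do not decide whether one scheme can converge strongly, without knowledge of the rate, for the smaller class defined by (1) with $k_n\to1$.
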